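# Adding Actions to Random Symmetric Zero-sum Games: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skew-symmetric matrix defines a symmetric zero-sum game, and each of its principal submatrices defines a subgame. We study how the optimal strategies of different subgames of one large random game are related. The payoffs are i.i.d., symmetric, and subgaussian, and they are either atomless or equal to $\pm1$. The latter case is that of a random tournament. With probability $1/2$, adding a single action leaves the optimal strategy unchanged. We show that otherwise, with high probability and up to logarithmic factors, $n^{2/3}$ of the $n$ actions enter or leave its support. For Gaussian payoffs we obtain the limit distribution of this number. For all the above distributions, we also determine the limiting overlap of the supports of two subgames that share a positive fraction of their actions.

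**JEL Classification Codes:** C62, C72

## 1 Introduction

In a symmetric zero-sum game, two players choose from the same set of actions and the payoff matrix is skew-symmetric. A randomized strategy is optimal if no action has positive expected payoff against it. If the payoffs are generic, or if they are $\pm1$ as in a tournament game, there is exactly one optimal strategy. Restricting both players to a set $A$ of actions gives another such game. We write $S(A)$ for the support of its optimal strategy.

In applications the set $A$ varies. In social choice, $S(A)$ is the bipartisan set of the candidates who stand for election (Laffond et al., 1993). In ecology, it is the set of species from a pool $A$ that coexist (Allesina and Levine, 2011). In physics, it is the set of states that become condensates (Knebel et al., 2015). For random games, the distribution of each single set $S(A)$ is known: Brandl (2017) showed under weak assumptions that it is uniform on the odd subsets of $A$. This leaves open what happens to the chosen set when a candidate withdraws or a species invades, which is a question about the joint distribution of these sets.

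We answer it for i.i.d. symmetric subgaussian payoffs that are atomless or equal to $\pm1$. Let $A$ and $B$ be sets with $n$ actions in total, of which a positive fraction is common to both.

1. Suppose that $B$ arises from $A$ by adding $\ell$ actions. Then $S(A)=S(B)$ with probability $2^{-\ell}$. Otherwise, with high probability, the supports differ in $n^{2/3}\ell^{1/3}$ actions up to logarithmic factors (Theorem 1). In particular, deleting a typical member of the bipartisan set of a random tournament changes the status of $n^{2/3+o(1)}$ other alternatives.

2. For standard normal payoffs and $|A\triangle B|=o(n)$, we find the exact leading term (Theorem 2). If one action is added and $h$ is its payoff against the old optimal strategy, rescaled to Euclidean length one, then $h$ is standard normal and
$$
n^{-2/3}\,|S(A)\triangle S(B)|-(3/\pi^2)^{1/3}\max\{h,0\}^{2/3}\longrightarrow0\quad\text{in probability.}
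$$

3. For all the above distributions, the fraction of common actions that belong to exactly one of the two supports is $\theta/\pi+o(1)$ with high probability, where
$$
\tan\theta-\theta=\pi\Big(\frac{\sqrt{|A||B|}}{|A\cap B|}-1\Big)
$$
(Theorem 3). For example, deleting 1% of the alternatives of a large random tournament changes the status of about 11% of the others.

Earlier work concerns one game at a time. Fisher and Reeves (1995) found the distribution of the support size in random tournament games. Brandl (2017) extended this to all distributions that are invariant under certain sign changes and almost surely yield a unique optimal strategy. For games without skew-symmetry, Cosson and Massoulié (2026) determined the order of the value for Gaussian payoffs, and Zhou (2026) obtained limit laws for the value, the support size, and the weights. In theoretical ecology, nonrigorous cavity calculations indicate that the linear response of a community to perturbations, its "fragility", can diverge, so that one invader has a large effect (see Pearce et al., 2020; Mahadevan and Fisher, 2024). We are not aware of an earlier determination of the size of this effect. The cubic relation behind our exponents resembles the one that Aldous and Percus (2003) found for near-optimal solutions of random optimization problems.

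The exponent can be explained as follows. Suppose that the two optimal strategies form a small angle $\theta$. Then about $n\theta$ actions change status. In suitable units, each of them has weight of order $\theta$ in one game and a payoff deficit of order $\theta$ in the other. Skew-symmetry forces the sum of the products of these two quantities to equal the corresponding sum over the new actions. Hence $n\theta^3$ is of order $\ell$.

All proofs rest on a consequence of Brandl's theorem that lets us treat one support as a fixed set (Lemma 1). For Theorem 1, we combine it with a union bound over all nearby candidates for the second support. For Theorem 2, we show that the joint law of the two strategies and their payoffs is dominated, up to a polynomial factor, by a mixture of product measures (Proposition 2). Theorem 3 follows from the Gaussian case by a replacement argument.

## 2 Preliminaries

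A *game* is a skew-symmetric matrix $G\in\mathbb R^{N\times N}$, where $|N|=n$. For $T,U\subseteq N$, we denote by $G_{T,U}$ the corresponding submatrix and let $G_T=G_{T,T}$. Vectors indexed by a subset of $N$ are extended by zeros. We write $|v|$ and $|v|_\infty$ for the Euclidean norm and the maximum norm, $\|\cdot\|$ for the operator norm, and $s^\pm=\max\{\pm s,0\}$. A scalar in a matrix expression stands for a multiple of the identity.

A probability vector $p$ on $A\subseteq N$ is an *optimal strategy* of $G_A$ if $(Gp)_i\le0$ for all $i\in A$. One exists by the minimax theorem. Since $p\cdot Gp=0$, the vector $Gp$ vanishes on the support of $p$. A *switching* is a map $G\mapsto\Sigma G\Sigma$, where $\Sigma$ is diagonal with entries $\pm1$.

**Proposition 1** (Brandl, 2017). *If the distribution of a random game is invariant under all switchings and the game almost surely has a unique optimal strategy, then the support of this strategy is uniformly distributed on the sets of actions of odd size.*

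We use the inequalities of Hoeffding and Bernstein freely (see Vershynin, 2018), as well as the following standard facts. Let $g$ have independent coordinates with mean $0$, variance $1$, and bounded subgaussian norm. Let $u$ be a unit vector and $Z$ be standard normal. Hoeffding's inequality and the Berry–Esseen theorem give
$$
\mathbb P(|g\cdot u|>s)\le2e^{-cs^2},\qquad \sup_s|\mathbb P(g\cdot u\le s)-\mathbb P(Z\le s)|\le C|u|_\infty.\tag{1}
$$
The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for symmetric $Q$,
$$
\mathbb P(|g\cdot Qg-\operatorname{tr}Q|>s)\le2\exp\big(-c\min\{s^2/\operatorname{tr}Q^2,\ s/\|Q\|\}\big).
$$
If $0\preceq Q\preceq1/\eta$, then $\operatorname{tr}Q^2\le\operatorname{tr}Q/\eta$, and hence
$$
\mathbb P\big(|g\cdot Qg-\operatorname{tr}Q|>\tfrac12\operatorname{tr}Q+s\big)\le2e^{-c\eta s}.\tag{2}
$$

## 3 Random Symmetric Zero-sum Games

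We make two assumptions throughout.

- The payoffs $G_{ij}$, $i<j$, are i.i.d. from a fixed *admissible* distribution. This means that it is symmetric about $0$, has variance $1$, is subgaussian, and is either atomless or uniform on $\{-1,1\}$.
- $A$ and $B$ are deterministic sets with $A\cup B=N$ and $|A\cap B|\ge\gamma n$ for a fixed $\gamma>0$.

The constants $c,C>0$ depend only on the distribution and on $\gamma$ and may change from line to line. We always take $n$ large. An event holds *with high probability* (w.h.p.) if its probability tends to $1$. For example, it is standard that $\|G\|\le C\sqrt n$ w.h.p. Every statement about $A$ in this section also applies to $B$.

Almost surely, $G_T$ is invertible for every $T$ of even size. Indeed, its Pfaffian is a nonzero polynomial in the payoffs, and for payoffs $\pm1$ it is an odd integer. For $T$ of odd size, the kernel of $G_T$ is therefore spanned by a unit vector $v(T)$, which is unique up to sign. Moreover,
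$$
v(T)_i\ne0\ \text{ for }i\in T,\qquad (Gv(T))_i\ne0\ \text{ for }i\notin T,\tag{3}
$$
because otherwise $G_{T\triangle\{i\}}$ would be singular.

It follows that every optimal strategy $p$ of $G_A$ is a multiple of $v(T)$, where $T$ is its support, and that $Gp$ is negative on $A\setminus T$. If $p'$ is also optimal, then $p'\cdot Gp=-p\cdot Gp'\ge0$, so $p'$ is supported in $T$. Exchanging $p$ and $p'$ shows that the supports agree, and so $p=p'$.

We denote the unique optimal strategy, rescaled to Euclidean length one, by $x(A)$ and its support by $S(A)$. Call $T\subseteq A$ *balanced* if $|T|$ is odd and $|A|/3\le|T|\le2|A|/3$. By Proposition 1 and Hoeffding's inequality, $S(A)$ is balanced with probability at least $1-e^{-cn}$, and $|S(A)|=|A|/2+O(\sqrt{n\log n})$ w.h.p.

**Lemma 1.** *For each odd $T\subseteq A$, let $E_T$ be an event that is invariant under switchings of $G$. Then*
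$$
\mathbb P(E_{S(A)})\le\max_{T\text{ balanced}}\mathbb P(E_T)+e^{-cn}.
$$
*The same holds if the events also depend on an independent copy of $G$ that is switched simultaneously.*

*Proof.* If $\mathbb P(E_T)>0$, the distribution of $G_A$ conditional on $E_T$ satisfies the assumptions of Proposition 1. Hence $E_T$ is independent of $\{S(A)=T\}$. Now sum over $T$. ∎

Next we show that the vectors $v(T)$ have no large entries. The argument is the resolvent method of Erdős et al. (2009), which is particularly short for skew-symmetric matrices.

**Lemma 2.** *Let $|T|\ge\gamma n/4$, $C/n\le\eta\le1$, $H=G_T/\sqrt n$, and $P=\eta(\eta^2+HH^\top)^{-1}$. With probability at least $1-2ne^{-c\eta n}$, we have $\operatorname{tr}P\ge cn$ and $\max_iP_{ii}\le C$.*

*Proof.* The matrix $P$ is the symmetric part of $(\eta-H)^{-1}$. Let $P^{(i)}$ be the corresponding matrix for $T\setminus\{i\}$ and $g_i=G_{T\setminus\{i\},\{i\}}$. The Schur complement formula gives
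$$
P_{ii}=\frac1{\eta+q_i},\qquad q_i=\frac1n\,g_i\cdot P^{(i)}g_i.
$$
Eigenvalue interlacing for the Hermitian matrix $\sqrt{-1}\,H$ gives $|\operatorname{tr}P-\operatorname{tr}P^{(i)}|\le C/\eta$. Let $a=\operatorname{tr}P/n$ and $\epsilon=\gamma/128$. Since $g_i$ is independent of $P^{(i)}$, (2) shows that, with the stated probability,
$$
a/2-2\epsilon\le q_i\le2a+2\epsilon\quad\text{for all }i.
$$
The upper bound yields $a\ge(\gamma/4)/(2+2a)$, so $a\ge\gamma/16$. The lower bound then yields $q_i\ge\gamma/64$. ∎

For odd $T$ we have $P\succeq v(T)v(T)^\top/\eta$, so $v(T)_i^2\le\eta P_{ii}$. Take $\eta=C\log n/n$ and put $\beta=C_0\sqrt{\log n/n}$ for a large constant $C_0$. Then
$$
\mathbb P(|v(T)|_\infty>\beta)\le n^{-5}\quad\text{for all odd $T$ with }|T|\ge\gamma n/4.\tag{4}
$$

The next lemma bounds the probability that an action is only barely inside or barely outside the support.

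**Lemma 3.** *Let $x=x(A)$. Then $|x|_\infty\le\beta$ and $|Gx|_\infty\le\log n$ w.h.p. Moreover, for $i\in A$ and $t\ge n^{-1/2}$,*
$$
\mathbb P\big(\sqrt n\,|x_i|+|(Gx)_i|\le t\big)\le Ct\log^2n.
$$

*Proof.* By Lemma 1, we may replace $x$ by $v=v(T)$ for a fixed balanced $T$. For $i\notin T$, the row $G_{\{i\},T}$ is independent of $v$. So (1) and (4) give the first assertion, and also
$$
\mathbb P(|(Gv)_i|\le t)\le C(t+\beta)\quad\text{for }i\notin T.\tag{5}
$$

Now let $i\in T$. For $j\in T\setminus\{i\}$, let $w^j=v(T\setminus\{i,j\})$. Since $Gv$ vanishes on $T$ and $Gw^j$ vanishes on $T\setminus\{i,j\}$,
$$
0=-w^j\cdot Gv=v\cdot Gw^j=v_i(Gw^j)_i+v_j(Gw^j)_j.
$$
Outside an event of probability $n^{-4}$, we have $|v|_\infty\le\beta$ and $|(Gw^j)_i|\le\log n$ for all $j$. Then at least $cn/\log n$ indices $j\neq i$ satisfy $|v_j|\ge1/(2\sqrt n)$. If also $\sqrt n|v_i|\le t$, each of them satisfies $|(Gw^j)_j|\le2t\log n$. For a given $j$, this has probability at most $Ct\log n$, by (5) applied to $w^j$. Markov's inequality for the number of such $j$ completes the proof. ∎

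## 4 The Results

We first determine the order of magnitude of $|S(A)\triangle S(B)|$ for nested sets. For the lower bound, we need that a fresh action separates two strategies with probability roughly proportional to their distance.

**Lemma 4.** *Let $u,u'$ be unit vectors with $|u|_\infty,|u'|_\infty\le\beta$, and let $g$ have i.i.d. admissible coordinates. If $p=\mathbb P((g\cdot u)(g\cdot u')<0)$, then*
$$
|u-u'|\le C(p+n^{-1/3})\log n.
$$

*Proof.* Let $\epsilon=n^{-1/3}$ and $\psi(s)=\psi_0(s/\epsilon)$, where $\psi_0$ is a fixed smooth nondecreasing function that agrees with the sign function outside $[-1,1]$. Put $\Psi_j(s)=\mathbb E\psi(s+\sum_{k\ne j}u_kg_k)$.

If the sum in this definition is replaced by a normal variable of the same variance, the third derivative of $\Psi_j$ is bounded by a constant. By (1), this replacement changes the third derivative by at most $C\beta\int|\psi''''|\le C\beta n$. Hence $|\Psi_j'''|\le C\beta n$. Since $\mathbb Eg_j=\mathbb Eg_j^3=0$, Taylor's formula gives
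$$
\mathbb E[g_j\psi(g\cdot u)]=u_j\big(\Psi_j'(0)+O(\beta^3n)\big),\qquad \lambda:=\mathbb E\psi'(g\cdot u)=\Psi_j'(0)+O(\beta^3n).
$$
As $\beta^3n=o(\epsilon)$, we get $|\mathbb E[g\psi(g\cdot u)]-\lambda u|\le\epsilon$. As $\beta=o(\epsilon)$, (1) also gives $\lambda=\sqrt{2/\pi}+o(1)$. The same holds for $u'$ with some $\lambda'$. Since $|\lambda u-\lambda'u'|^2\ge\lambda\lambda'|u-u'|^2$, there is a unit vector $e$ with
$$
c|u-u'|\le\mathbb E\big[(g\cdot e)\big(\psi(g\cdot u)-\psi(g\cdot u')\big)\big]+2\epsilon.
$$
By (1), the two values of $\psi$ differ with probability at most $p+C\epsilon$, and the event $|g\cdot e|>\log n$ contributes at most $1/n$ to the expectation. The claim follows. ∎

**Theorem 1.** *Let the payoffs be admissible, $A\subsetneq N$, $|A|\ge\gamma n$, and $\ell=n-|A|$. Then $S(A)=S(N)$ with probability $2^{-\ell}$. W.h.p., either $S(A)=S(N)$ or*
$$
\frac{n^{2/3}\ell^{1/3}}{\log^{15}n}\le|S(A)\triangle S(N)|\le n^{2/3}\ell^{1/3}\log^3n.
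$$

*Proof.* Write $x,S$ for $x(A),S(A)$ and $x',S'$ for $x(N),S(N)$. Let $\tau=(\ell/n)^{1/3}$, so that $n\tau=n^{2/3}\ell^{1/3}$. By uniqueness, $S=S'$ if and only if $S'\subseteq A$. By Proposition 1, $|S'\setminus A|$ is binomial with parameters $\ell$ and $1/2$. This proves the first assertion.

*Upper bound.* The identity $x'\cdot Gx+x\cdot Gx'=0$ and Lemma 3 give, w.h.p.,
$$
\sum_{i\in A}\big(x'_i|(Gx)_i|+x_i|(Gx')_i|\big)=\sum_{i\notin A}x'_i(Gx)_i\le\ell\beta\log n.
$$
Call $i\in A$ marginal if $\sqrt n\,x_i+|(Gx)_i|\le\tau$ or $\sqrt n\,x'_i+|(Gx')_i|\le\tau$. By Lemma 3, the expected number of marginal actions is at most $Cn\tau\log^2n$. Every other action in $A\cap(S\triangle S')$ contributes at least $\tau^2/\sqrt n$ to the left-hand side, so there are at most $Cn\tau\log^2n$ of them. Since $\ell\le n\tau$, Markov's inequality gives the upper bound.

*Lower bound.* Let $m=n\tau/\log^{15}n$ and $\eta=m\log^2n/n$. Fix a balanced $T\subseteq A$ and let $v=v(T)$. We claim that w.h.p., uniformly in $T$, the following hold for all odd $T'\subseteq N$ with $|T\triangle T'|\le m$ and both choices of $v'=\pm v(T')$.

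(i) $|v'_{N\setminus A}|^2\le C\eta\,|v-v'|^2$.

(ii) If $|v|_\infty,|v'|_\infty\le\beta$ and $(Gv)_i(Gv')_i>0$ for all $i\in A\setminus(T\cup T')$, then $|v-v'|\le C\tau\log n$.

There are at most $(n+1)^m$ sets $T'$, and we take a union bound over them.

For (i), let $J=T\cap T'$, $U=(T\cup T')\cap A$, and $V=T'\setminus A$. We may assume that $V\ne\emptyset$. Put $M=G_{J,U}/\sqrt n$ and $Q=\eta(\eta^2+MM^\top)^{-1}$. Since $G(v-v')$ vanishes on $J$, we have $G_{J,V}v'_V=\sqrt n\,M(v-v')_U$. As $M^\top QM\preceq\eta$, this implies
$$
|Q^{1/2}G_{J,V}v'_V|^2\le n\eta\,|v-v'|^2.\tag{6}
$$
Let $P$ be the matrix of Lemma 2 for the set $J$, which has size at least $\gamma n/4$. Since $|U\setminus J|\le m$, the difference $P-Q$ has rank at most $m$, and its norm is at most $1/\eta$. Hence $\operatorname{tr}Q\ge\operatorname{tr}P-m/\eta\ge cn$, except with probability $2ne^{-c\eta n}$.

For a fixed unit vector $\xi\in\mathbb R^V$, the vector $G_{J,V}\xi$ is independent of $Q$. Its coordinates are independent, centered, and uniformly subgaussian with variance $1$. So, given the bound on the trace, (2) yields $|Q^{1/2}G_{J,V}\xi|^2\ge cn$ except with probability $2e^{-c\eta n}$. Apply this to an $n^{-3}$-net of the unit sphere of $\mathbb R^V$ with at most $(3n^3)^m$ points. On the event $\|G\|\le n$ we have $\|Q^{1/2}G_{J,V}\|\le n^2$, so the bound extends to all unit vectors $\xi$. Together with (6), this gives (i). On this event, the total failure probability is at most $\exp(Cm\log n-cm\log^2n)=o(1)$.

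For (ii), condition on $G_{T\cup T'}$, which determines $v$ and $v'$. Suppose that both have maximum norm at most $\beta$ and that $|v-v'|>C\tau\log n$ with $C$ large. Since $\tau\ge n^{-1/3}$, Lemma 4 shows that each $i\in A\setminus(T\cup T')$ satisfies $(Gv)_i(Gv')_i<0$ with probability at least $\tau$. These events are independent, and there are at least $\gamma n/4$ of them. So (ii) fails for some $T'$ with probability at most $2(n+1)^me^{-\gamma n\tau/4}=o(1)$. This proves the claim.

The event in the claim is invariant under switchings. By Lemma 1, it holds w.h.p. for $T=S$. Both $Gx$ and $Gx'$ are negative on $A\setminus(S\cup S')$, and w.h.p. $|x|_\infty,|x'|_\infty\le\beta$. Therefore, w.h.p., $|S\triangle S'|\le m$ implies
$$
|x'_{N\setminus A}|^2\le C\eta\tau^2\log^2n=\frac{C\ell}{n\log^{11}n}.\tag{7}
$$
On the other hand, the binomial variable $|S'\setminus A|$ is w.h.p. either $0$ or at least $\ell/\log n$. By Lemma 3 and Markov's inequality, w.h.p. at most $\ell/(2\log n)$ actions $i\in S'\setminus A$ have $\sqrt n\,x'_i\le\log^{-4}n$. So w.h.p. either $S=S'$ or $|x'_{N\setminus A}|^2\ge\ell/(2n\log^9n)$. The latter is incompatible with (7). ∎

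We turn to exact asymptotics. From here through Corollary 1, the payoffs are standard normal. The identity $x'\cdot Gx+x\cdot Gx'=0$ makes the joint distribution of the two payoff vectors singular, so we first perturb the second game slightly. Let $W$ be an independent copy of $G$, and put
$$
G(s)=G\cos s+W\sin s,\qquad\delta=n^{-5},\qquad\rho=\cos\delta,\qquad G'=G(\delta).
$$
Then $G'$ has the same distribution as $G$, and $\|G'-G\|\le n^{-4}$ w.h.p. Let $x=x(A)$ and $S=S(A)$. Let $x'$ now be the optimal strategy of $G'_B$, rescaled to length one, and let $S'$ be its support. The next proof uses a rotation argument of Kane (2011).

**Lemma 5.** *W.h.p., $S'=S(B)$.*

*Proof.* Fix a balanced $T\subseteq B$. For $i\in B$, the Pfaffian of $G(s)_{T\triangle\{i\}}$ is a nonzero trigonometric polynomial in $s$ with at most $n$ zeros per period. The process $G(s)$ is stationary, so the expected number of zeros in $[0,\delta]$ is at most $n\delta$. Thus, with probability at least $1-n^2\delta$, none of these Pfaffians vanishes on $[0,\delta]$. By Lemma 1, this holds w.h.p. for $T=S(B)$. In that case the kernel vector of $G(s)_T$ varies continuously and none of the quantities in (3) with $i\in B$ changes sign. So $T$ remains the support. ∎

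We encode a strategy and the payoffs against it in a single vector. Let $t,t'$ be standard normal variables, independent of each other and of the games, and define
$$
R=\sqrt{|S|}+t,\quad R'=\sqrt{|S'|}+t',\qquad z=Rx+Gx,\quad z'=R'x'+G'x'.
$$
For $w\in\mathbb R^N$, let $w^A$ have entries $w_i^+$ on $A$ and $0$ elsewhere, and define $w^B$ likewise. If $R,R'>0$, then $z^A=Rx$ and $z'^B=R'x'$.

For $(r,b)\in\Lambda=[0,\rho]\times[-n,n]$, let $\mu_{r,b}$ be the distribution of
$$
\big(w,\ rw+bw^A+\sqrt{1-r^2}\,\zeta\big),
$$
where $w,\zeta$ are independent standard normal vectors in $\mathbb R^N$. Under $\mu_{r,b}$, different actions are independent. The following proposition transfers sufficiently likely events from these measures to $(z,z')$. Its proof is an upper bound of Kac–Rice type (see Azaïs and Wschebor, 2009), in which Lemma 1 controls the Jacobian.

**Proposition 2.** *For $(r,b)\in\Lambda$, let $\mathcal F_{r,b}\subseteq\mathbb R^N\times\mathbb R^N$ be measurable with $\mu_{r,b}(\mathcal F_{r,b})\ge1-e^{-c\log^2n}$. Then w.h.p. there is $(r,b)\in\Lambda$ such that $|r-x\cdot x'|\le1/n$ and $(z,z')\in\mathcal F_{r,b}$.*

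*Proof.* For $T$ of odd size $k$, let $\operatorname{pdet}G_T=\sum_{i\in T}\det G_{T\setminus\{i\}}>0$ be the product of the nonzero eigenvalues of $G_T$. Each summand is a squared Pfaffian, whose expectation is the number $(k-2)!!$ of perfect matchings. Hence $\mathbb E\operatorname{pdet}G_T=k!!\le C\sqrt k\,(k/e)^{k/2}$.

Let $E$ be the event that $S$ and $S'$ are balanced, $|t|,|t'|\le\sqrt{\log n}$, $|z|,|z'|\le n$, and
$$
\operatorname{pdet}G_S\le n\,|S|!!,\qquad\operatorname{pdet}G'_{S'}\le n\,|S'|!!.
$$
By Markov's inequality and Lemma 1, $E$ holds w.h.p. We bound the density of $(z,z')$ on $E$.

Fix balanced $T\subseteq A$ and $T'\subseteq B$ of sizes $k$ and $k'$. Let $O$ be the open set of pairs $(w,w')$ such that $w$ is positive on $T$ and negative on $A\setminus T$, and $w'$ is positive on $T'$ and negative on $B\setminus T'$. On $E$, we have $(z,z')\in O$ if and only if $S=T$ and $S'=T'$. For $(w,w')\in O$, put $a=|w^A|$, $u=w^A/a$, $a'=|w'^B|$, and $u'=w'^B/a'$. Define
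$$
Y=tu+Gu,\qquad Y'=t'u'+G'u',\qquad F(w,w')=\big(\sqrt k\,u+Y-w,\ \sqrt{k'}\,u'+Y'-w'\big).
$$

If $E$ holds and $(z,z')\in O$, then $F(z,z')=0$. At this point, the derivative of the first component with respect to $w$ is block triangular. Its diagonal blocks are $G_T/R-xx^\top$ on $T$ and $-1$ on $N\setminus T$. The second component is analogous. Thus
$$
0<|\det DF(z,z')|\le n^2\,k!!\,k'!!\,R^{1-k}R'^{1-k'}.
$$
Let $\psi\ge0$ be continuous with compact support in $O$, and let $\omega_\epsilon$ be the volume of a ball of radius $\epsilon$ in $\mathbb R^{2n}$. On the same event, the inverse function theorem gives
$$
\frac{\psi(z,z')}{|\det DF(z,z')|}\le\liminf_{\epsilon\to0}\frac1{\omega_\epsilon}\int_O\psi\,\mathbf 1\{|F|\le\epsilon\}.
$$
For fixed $(w,w')$, the vectors $Y$ and $Y'$ are jointly Gaussian and each is standard normal. Their cross-covariance is
$$
\mathbb E[Y'Y^\top]=\rho\,\mathbb E[(Gu')(Gu)^\top]=\rho\,(u\cdot u'-uu'^\top),\tag{8}
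$$
which has norm at most $\rho<1$ by the Cauchy–Schwarz inequality. So $(Y,Y')$ has a continuous density $f_{u,u'}$, bounded uniformly in $u,u'$. We take expectations and apply Fatou's lemma and dominated convergence. This shows that, on $O$, the distribution of $(z,z')$ restricted to $E$ has density at most
$$
n^2\,k!!\,k'!!\,a^{1-k}a'^{1-k'}\,f_{u,u'}\big(w-\sqrt k\,u,\ w'-\sqrt{k'}\,u'\big).\tag{9}
$$

We now simplify (9). The components $u\cdot Y=t$ and $u'\cdot Y'=t'$ are independent of each other and of $(Gu,G'u')$. Therefore the last factor in (9) equals
$$
f_{u,u'}(w,w')\,e^{\sqrt ka-k/2}\,e^{\sqrt{k'}a'-k'/2}.
$$
Only points with $a=\sqrt k+s$ and $s^2\le\log n$ occur on $E$. For these,
$$
k!!\,a^{1-k}e^{\sqrt ka-k/2}\le Cn\exp\big(\sqrt k\,s-k\log(1+s/\sqrt k)\big)\le Cne^{s^2}\le Cn^2.
$$
The same holds for $a'$. So (9) is at most $n^Cf_{u,u'}(w,w')$.

Let $r=\rho\,u\cdot u'\in[0,\rho]$ and $\sigma^2=1-r^2$, and let $\Pi$ be the projection onto $u^\perp$. By (8), the conditional distribution of $\Pi Y'$ given $Y$ is normal with mean $r\Pi Y$ and covariance $\sigma^2\Pi$. The conditional covariance of $Y'$ given $Y$ is at least $1-\rho^2$. Hence so is the conditional variance of $u\cdot Y'$ given $Y$ and $\Pi Y'$. It follows that
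$$
f_{u,u'}(w,w')\le\frac{(2\pi\sigma)^{-n}}{\sqrt{1-\rho^2}}\exp\Big(-\frac{|w|^2}2-\frac{|\Pi(w'-rw)|^2}{2\sigma^2}\Big).
$$
We have $\Pi(w'-rw)=w'-rw-bw^A$ with $b=u\cdot(w'-rw)/a$, and $|b|\le n$ at the points that occur on $E$. So the right-hand side is at most $n^C$ times the density of $\mu_{r,b}$ at $(w,w')$.

Here $(r,b)$ depends on $(w,w')$. However, for $|w|,|w'|\le n$, the logarithm of the density of $\mu_{r,b}$ is $n^C$-Lipschitz in $(r,b)\in\Lambda$, because $\sigma\ge\sin\delta$. So we can round $(r,b)$ by at most $n^{-2}$ to a grid in $\Lambda$ with polynomially many points, losing at most a factor $2$. The sets $O$ are disjoint for different $(T,T')$. Consequently, the probability that $E$ holds and $(z,z')\notin\mathcal F_{r,b}$ for the rounded pair $(r,b)$ is at most
$$
n^C\sum_{(r,b)\text{ in the grid}}\big(1-\mu_{r,b}(\mathcal F_{r,b})\big)=o(1).\qquad∎
$$

Let $I=A\cap B$ and $\kappa=|I|/\sqrt{|A||B|}\in[\gamma,1]$. Let $\theta(\kappa)$ be the unique solution in $[0,\pi/2)$ of
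$$
\tan\theta-\theta=\pi(1/\kappa-1).\tag{10}
$$
For jointly normal variables $Z,Z'$ with standard marginals and correlation $\cos\theta$, integration in polar coordinates gives the well-known formulas (cf. Cho and Saul, 2009)
$$
\mathbb P(Z>0>Z')=\frac\theta{2\pi},\qquad\mathbb E[Z^+Z'^-]=d(\theta):=\frac{\sin\theta-\theta\cos\theta}{2\pi},\qquad\mathbb E[Z^+Z'^+]=d(\theta)+\frac{\cos\theta}2.\tag{11}
$$
Note that $d(\theta)\sim\theta^3/(6\pi)$ as $\theta\to0$. Let $L=\log^2n$ and $\mathcal E_0=\sum_{i\in A\triangle B}(z_i^+)^2$. All error terms below have deterministic bounds.

**Lemma 6.** *W.h.p. there is $\theta\in[0,\pi/2]$ with $\theta=\theta(\kappa)+o(1)$ such that:*

*(a) the number of $i\in I$ with $z_i>0>z'_i$ and the number with $z'_i>0>z_i$ are both $(1+o(1))|I|\theta/(2\pi)+O(L^2)$;*

*(b) $\sum_Iz_i^+z_i'^-$ and $\sum_Iz_i'^+z_i^-$ are both $(1+o(1))|I|d(\theta)+O(\theta^2L^4)$;*

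*(c) if $\theta\le\pi/3$, then*
$$
\sum_{A\setminus B}|z_i^+z'_i-(z_i^+)^2|+\sum_{B\setminus A}|z_i'^+z_i-(z_i^+)^2|\le C(\theta+o(1))\mathcal E_0+C\theta^2L^2.
$$

*Proof.* W.h.p.,
$$
\big|R^2-|A|/2\big|\le n^{3/5},\qquad\big|R'^2-|B|/2\big|\le n^{3/5}.\tag{12}
$$
We construct sets $\mathcal F_{r,b}$ for Proposition 2. While doing so, we let $(z,z')$ have distribution $\mu_{r,b}$, so that $z'=rz+bz^A+\sigma\zeta$ with $r=\cos\theta$, $\sigma=\sin\theta$, and $\theta\in[\delta,\pi/2]$. Call an event *likely* if it fails with probability at most $e^{-cL}$, uniformly in $(r,b)$.

First let $|b|>n^{-1/3}$. The function $\phi(b)=\mathbb E[((rz_i+bz_i^++\sigma\zeta_i)^+)^2]$ satisfies $\phi(0)=1/2$. For $|b|\le1/4$ it also satisfies
$$
\phi'(b)=2\,\mathbb E[z_i^+(rz_i+bz_i^++\sigma\zeta_i)^+]\ge c,
$$
as one sees from the event $\{1\le z_i\le2,\ \zeta_i\ge1\}$ and $r+\sigma\ge1$. So at $b=\pm n^{-1/3}$, the mean of $|z'^B|^2$ differs from $|B|/2$ by at least $cn^{2/3}$, in the direction of $b$. Moreover, $|z'^B|^2$ is nondecreasing in $b$ for fixed $z,\zeta$. By Bernstein's inequality, the event $\big||z'^B|^2-|B|/2\big|>n^{3/5}$ is therefore likely for all $|b|>n^{-1/3}$. We take it as $\mathcal F_{r,b}$.

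Now let $|b|\le n^{-1/3}$. We take for $\mathcal F_{r,b}$ the event that (a), (b), (c), and
$$
\textstyle\sum_Iz_i^+z_i'^+=|I|\,(d(\theta)+r/2)+o(n)\tag{13}
$$
hold, and we check that it is likely. The vector $(r+b,\sigma)$ has length $1+O(|b|)$ and polar angle $\theta(1+O(|b|))$. So for $i\in I$, the means of the summands in (a), (b), and (13) are given by (11), up to a factor $1+O(|b|)$. Bernstein's inequality gives (13). It also gives (a), because the likely deviation is $O(\sqrt{n\theta L}+L)=O(n\theta L^{-1/2}+L^2)$.

For (b), suppose that $z_iz'_i<0$. If $r\ge1/2$, then $|z_i|+|z'_i|\le C\sigma|\zeta_i|$, and so
$$
|z_iz'_i|\le C\theta^2\zeta_i^2.\tag{14}
$$
If $r<1/2$, then $\theta>1$ and $|z_iz'_i|\le C\theta^2(z_i^2+\zeta_i^2)$. It is likely that $z_i^2,\zeta_i^2\le L$ for all $i$. Truncating at this level changes the means by $O(e^{-cL})$, which is negligible because $\theta\ge n^{-5}$. The truncated summands are at most $C\theta^2L$ and are nonzero with probability at most $\theta$. By Bernstein's inequality, the likely deviation is
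$$
O\big(\theta^2L(\sqrt{n\theta L}+L)\big)=O(n\theta^3L^{-1/2}+\theta^2L^4).
$$
Since $d(\theta)\ge c\theta^3$, this gives (b).

For (c), let $K=\sum_{A\triangle B}\zeta_i^2$. It is likely that $K\le2|A\triangle B|+L$ and $\mathcal E_0\ge|A\triangle B|/4-L$, and then $K\le C(\mathcal E_0+L)$. Apply the Cauchy–Schwarz inequality to the terms with $z_i>0$ and (14) to the others. This bounds the left-hand side of (c) by
$$
(1-r+|b|)\mathcal E_0+\sigma\sqrt{\mathcal E_0K}+C\theta^2K\le C(\theta+L^{-1/2})\mathcal E_0+C\theta^2L^2.
$$

We return to the actual pair $(z,z')$ and apply Proposition 2. By (12), the resulting pair $(r,b)$ has $|b|\le n^{-1/3}$. Thus (a), (b), (c), and (13) hold with $\theta=\arccos r$. The left-hand side of (13) is $RR'\,x\cdot x'$, and so
$$
\cos\theta=\kappa\,(2d(\theta)+\cos\theta)+o(1).
$$
Without the error term, this equation is equivalent to (10). By compactness of $[0,\pi/2]\times[\gamma,1]$, we get $\theta=\theta(\kappa)+o(1)$. ∎

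Let $D(A,B)=|(S(A)\setminus S(B))\cap B|$. This is the number of actions that are played in $G_A$ and are available but not played in $G_B$. The next theorem expresses it in terms of the optimal strategy of the first game alone.

**Theorem 2.** *Let the payoffs be standard normal and $|A\triangle B|=o(n)$. Let $x=x(A)$ and*
$$
\mathcal E=\frac n2\sum_{i\in A\setminus B}x_i^2+\sum_{i\in B\setminus A}\big((Gx)_i^+\big)^2.
$$
*Then w.h.p. both $D(A,B)$ and $D(B,A)$ equal*
$$
(1+o(1))\Big(\frac{3n^2\mathcal E}{8\pi^2}\Big)^{1/3}+O(\log^8n).
$$

*Proof.* Take $\theta$ from Lemma 6. Since $\kappa\to1$, we have $\theta=o(1)$. By (12), $R/R'=1+o(1)$ and $\mathcal E_0=(1+o(1))\mathcal E$. Skew-symmetry gives
$$
x\cdot G'x'+x'\cdot Gx=x\cdot(G'-G)x'=O(n^{-4}).
$$
Substituting $Gx=z-z^A$ and $G'x'=z'-z'^B$ turns this into
$$
\frac1R\sum_Iz_i^+z_i'^-+\frac1{R'}\sum_Iz_i'^+z_i^-=\frac1R\sum_{A\setminus B}z_i^+z'_i+\frac1{R'}\sum_{B\setminus A}z_i'^+z_i+O(n^{-4}).
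$$
We multiply by $3\pi n^2R$ and apply parts (b) and (c) of Lemma 6. This yields
$$
(n\theta)^3=(1+o(1))\,3\pi n^2\mathcal E+O\big((n\theta)^2L^4+1\big).
$$
Treating the cases $n\theta\ge1$ and $n\theta<1$ separately, we obtain
$$
n\theta=(1+o(1))(3\pi n^2\mathcal E)^{1/3}+O(L^4).
$$
By Lemma 5, the two numbers in part (a) are w.h.p. $D(A,B)$ and $D(B,A)$. ∎

If $A\subseteq B$, the payoffs $(Gx)_i$ of the new actions are independent and standard normal. This gives the limit law.

**Corollary 1.** *Let the payoffs be standard normal, $A\subseteq N$, and $\ell=n-|A|$. If $\ell$ is fixed, then*
$$
\frac{|S(A)\triangle S(N)|}{n^{2/3}}\ \longrightarrow\ \Big(\frac3{\pi^2}\sum_{j=1}^\ell(Z_j^+)^2\Big)^{1/3}
$$
*in distribution, where the $Z_j$ are independent and standard normal. If $\ell\to\infty$ and $\ell=o(n)$, then $|S(A)\triangle S(N)|/(n^2\ell)^{1/3}\to(3/(2\pi^2))^{1/3}$ in probability.*

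Finally, we return to arbitrary admissible payoffs and show that, at scale $n$, the overlap does not depend on their distribution. Lindeberg's method, in the form of Chatterjee (2005), transfers approximately optimal strategies from the Gaussian game. Zhou (2026) uses a similar smoothed minimax comparison for a single game. Proposition 1 then lets us pass from approximate strategies to exact supports.

**Theorem 3.** *Let the payoffs be admissible and $|A\cap B|\ge\gamma n$. Let $\kappa=|A\cap B|/\sqrt{|A||B|}$ and let $\theta(\kappa)$ solve (10). Then w.h.p. both $D(A,B)$ and $D(B,A)$ equal*
$$
|A\cap B|\,\frac{\theta(\kappa)}{2\pi}+o(n).
$$

*Proof.* For normal payoffs this follows from Lemma 5 and Lemma 6(a).

In general, fix $\epsilon>0$. Consider pairs $(w,w')\in\mathbb R^A\times\mathbb R^B$ with entries in $n^{-2}\mathbb Z\cap[0,\log n]$, and denote their supports by $T,T'$. Let $\mathcal Z$ be the set of those pairs for which

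- $|T|$ and $|T'|$ are within $\epsilon n$ of $|A|/2$ and $|B|/2$, respectively;
- each of $w,w'$ has at most $\epsilon n$ entries in $(0,\log^{-3}n)$;
- $|(T\setminus T')\cap B|$ and $|(T'\setminus T)\cap A|$ are within $\epsilon n$ of $|A\cap B|\theta(\kappa)/(2\pi)$.

Define
$$
\Phi(G)=\min_{(w,w')\in\mathcal Z}\frac1{\sqrt n}\Big(\sum_{i\in A}(Gw)_i^++\sum_{i\in B}(Gw')_i^+\Big)=\min_{(w,w')\in\mathcal Z}\ \max_{\lambda,\lambda'}\ \frac{\lambda\cdot Gw+\lambda'\cdot Gw'}{\sqrt n},
$$
where $\lambda\in\{0,1\}^A$ and $\lambda'\in\{0,1\}^B$. For normal payoffs, round $\sqrt n\,x(A)$ and $\sqrt n\,x(B)$ up to the grid, which preserves their supports. By the normal case of the theorem and Lemma 3, the resulting pair is w.h.p. in $\mathcal Z$. Hence $\Phi(G)\le1$ w.h.p. for normal payoffs.

Let $s=n^{1/10}$ and
$$
\widetilde\Phi(G)=-\frac1s\log\sum_{(w,w')\in\mathcal Z}\Big(\sum_{\lambda,\lambda'}e^{s(\lambda\cdot Gw+\lambda'\cdot Gw')/\sqrt n}\Big)^{-1}.
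$$
Both sums have at most $e^{Cn\log n}$ terms, so $|\widetilde\Phi-\Phi|\le Cn^{9/10}\log n$. Each payoff occurs in each exponent with a coefficient of absolute value at most $\alpha=2s\log n/\sqrt n$.

If functions $f_j$ have $q$th derivatives $O(\alpha^q)$ for $q=1,2,3$, uniformly in $j$, then so does $\log\sum_je^{f_j}$, by direct differentiation. Applying this twice shows that the $q$th derivative of $s\widetilde\Phi$ with respect to any one payoff is $O(\alpha^q)$.

Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$, and equal to $1$ on $[2,\infty)$. The third derivative of $\chi(\widetilde\Phi/n^{19/20})$ with respect to any one payoff is $O(\alpha^3/(sn^{19/20}))$. Replace the normal payoffs by the given ones, one at a time. The first two moments agree, so by Taylor's formula the expectation of this function changes in total by
$$
O\big(n^2\alpha^3/(sn^{19/20})\big)=O(n^{-1/4}\log^3n).
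$$
Therefore $\Phi(G)\le3n^{19/20}$ w.h.p. for the given distribution.

Let $(w,w')$ attain the minimum, and let $x=x(A)$ and $S=S(A)$. By skew-symmetry and Lemma 3, w.h.p.
$$
\sum_{i\in T\setminus S}w_i|(Gx)_i|=-w\cdot Gx=x\cdot Gw\le\beta\sqrt n\,\Phi(G)\le n^{24/25}.
$$
By Lemma 3, w.h.p. all but $o(n)$ actions $i\in A\setminus S$ have $|(Gx)_i|\ge\log^{-3}n$. Hence $|T\setminus S|\le\epsilon n+o(n)$. By Proposition 1, $|S|=|A|/2+o(n)$ w.h.p., and so $|T\triangle S|\le3\epsilon n+o(n)$. The same bound holds for $|T'\triangle S(B)|$. Since $\epsilon$ was arbitrary, the third property of $\mathcal Z$ gives the theorem. ∎

The assumptions of Proposition 1 alone do not imply these results. Let $s_1,\dots,s_n$ be independent uniform signs and $G_{ij}=s_is_j$ for $i<j$. This is a random tournament game whose distribution is invariant under switchings. With $s_0=-s_n$, its optimal strategy is uniform on $\{i:s_i\ne s_{i-1}\}$. Each $S(A)$ has the same distribution as for independent payoffs, but deleting an action changes the status of at most one other action.

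We have proved the limit law of Corollary 1 only for normal payoffs. For the other admissible distributions, including tournaments, Theorem 1 gives the same exponents and Theorem 3 gives the same constants at scale $n$. Whether the limit law itself extends to them remains open.
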